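\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ini}{\mathrm{in}}
\newcommand{\cur}{\mathrm{cur}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Reg}{Reg}

\title{Stationary online predictions of random walks:\\ exact limits to minimaxity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far a stationary model can compete with the random walk dynamic linear
model (DLM) on data generated by that DLM. Variances are known, covariates are
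i.i.d., and the Kullback-Leibler risk is averaged over the covariates. Let $d$ be
the number of coefficients. For $d\le2$, no stationary model is exact minimax at
any time. For $d\ge3$, with the risk indexed by the current state, a single
stationary Markov state process strictly dominates the DLM at all sufficiently
large times. With the risk indexed by the initial state, stationary models can be
minimax at only finitely many times. For the isotropic $d$-variate local level
model we find in closed form, under both risks, every dimension and time at which
a stationary model can be minimax. Finally, a summability criterion determines the
cumulative regret that stationarity forces. Its leading term is $\frac12\log T$
for $d=1$ and $\log T$ for all $d\ge2$. The lower bounds cover all stationary
models whose densities decay no faster than a Gaussian.
\end{abstract}

\section{Introduction}

A forecaster who builds a model with time-varying coefficients must decide whether
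those coefficients wander freely or are eventually pulled back. The first choice
gives the random walk dynamic linear model \citep[DLM;][]{WH}. The second gives a
stationary model. Over a short record the two can be hard to tell apart, so it is
useful to know whether decision theory separates them.

\citet{TM} answer in favor of the random walk. They study its flat prior predictive
density, which is equivariant, and present it as an exact minimax benchmark under
Kullback-Leibler (KL) risk. Their Section 3.4 also argues a converse: a stationary
state process destroys shift invariance, and therefore cannot yield minimax
predictions. Minimax rules need not be invariant, however. That argument leaves
open whether a stationary model can reach or improve on the benchmark, and how
much it loses when it cannot.

The closest earlier work concerns a normal mean that does not move. There the flat
prior predictive density is minimax \citep{LB} and is admissible in dimensions one
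and two \citep{BGX}. It is dominated from dimension three \citep{Kom}, and by
proper Bayes rules from dimension five \citep{Lia,GLX}. These results parallel
those of \citet{S71,S72} for point estimation. For a fixed mean, any proper prior
makes the observations stationary. For a random walk, no proper prior does. A
stationary competitor has to alter the dynamics, so it is misspecified at every
step, and the static results do not say whether shrinkage can pay for this.

We settle the question when the variances are known, the covariates are i.i.d.,
and the risk is averaged over the covariates. There are three contributions. First,
we show that the converse holds for $d\le2$ coefficients and fails for $d\ge3$. If
the risk is indexed by the current state, as in \citet{TM}, one stationary model
dominates the DLM at all large times. If it is indexed by the initial state,
minimaxity is possible only finitely often (Section~\ref{sec:reg}). Second, for the
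isotropic local level model we obtain necessary and sufficient conditions at every
sample size (Section~\ref{sec:exact}). Third, we characterize the cumulative regret
of stationary models up to a bounded term (Section~\ref{sec:long}).
Section~\ref{sec:num} evaluates the thresholds at customary discount factors. All
proofs are in the supplementary material.

\section{Preliminaries}

\subsection{Data generating process}

Let $\theta_t\in\R^d$ and
\begin{equation}\label{eq:dgp}
y_t=F_t\theta_t+\varepsilon_t,\quad \varepsilon_t\sim N(0,I),\qquad
\theta_{t+1}=\theta_t+\omega_{t+1},\quad \omega_{t+1}\sim N(0,wI),
\end{equation}
where $w>0$ is known. The covariate matrices $F_t$ are i.i.d.\ with
$\E\|F_1\|^2<\infty$, and all the $F_t,\varepsilon_t,\omega_t$ are independent.
Other known positive definite noise covariances reduce to these by linear changes
of variables. Densities of $y_{1:t}$ are always conditional on $F_{1:t}$, which we
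suppress. We write $\phi_C$ for the $N(0,C)$ density and $\phi_s=\phi_{sI}$.

Under the flat prior on $\theta_1$, denote the posteriors of the first and last
states by
\[
\theta_1\mid y_{1:t}\sim N(X_t,C_t),\qquad \theta_t\mid y_{1:t}\sim N(Z_t,C_t^*).
\]
We assume that, for some $t_0$, the matrix $\sum_{s\le t_0}F_s^\top F_s$ is almost
surely invertible and $\E\tr C_{t_0}<\infty$. We consider only times $t\ge t_0$. By
time reversal, $C_t$ and $C_t^*$ have the same law. Put
\[
\delta_t=d^{-1}\,\E\tr(C_t-C_{t+1}).
\]

There are two main examples. The first is a scalar response with
$F_t=(1,x_t^\top)$ and $x_t\sim N(0,I_J)$, so that $d=J+1$. This is the regression
of \citet{TM} with known volatility. Comparison with least squares gives
$\|C_t\|\le\|(\sum F_s^\top F_s)^{-1}\|(1+wt\sum\|F_s\|^2)$, which is integrable for
large $t$. The second is the \emph{local level model}, $F_t=I_d$, for which $t_0=1$.

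\subsection{Equivariant and stationary models}

Let $m_t(y_{1:t})$ be the marginal density under the flat prior. The random walk
DLM predicts with $\hat p_t=m_{t+1}/m_t$. Together with the law of the covariates,
the $m_t$ define an infinite measure $\M$. It is invariant under time shifts,
because the random walk preserves Lebesgue measure.

A \emph{stationary model} is a sequence of probability densities $q_t(y_{1:t})$ with
\begin{equation}\label{eq:stat}
\int q_{t+1}(y_{1:t+1})\,dy_{t+1}=q_t(y_{1:t}),\qquad
\int q_{t+1}(y_{1:t+1})\,dy_1=q_t(y_{2:t+1}),
\end{equation}
where each block of observations carries its own covariates. We also require
constants $B_t<\infty$ such that
\begin{equation}\label{eq:tail}
\log q_t(y_{1:t})\ge-B_t\Big\{1+\sum_{s\le t}(|y_s|^2+\|F_s\|^2)\Big\}.
\end{equation}
The model predicts with $\hat q_t=q_{t+1}/q_t$. No Markov or state space structure
is assumed. The class includes $y_t\sim N(F_t\theta_t,v_tI)$ for every strictly
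stationary process $(\theta_t,v_t)$ with $v_t>0$ that is independent of the
covariates. To check \eqref{eq:tail} there, restrict to an event on which
$\theta_s$, $v_s$ and $1/v_s$, $s\le t$, are bounded. All our constructions have
$v_t\equiv1$, and we refer to them by their state process.

\section{Finite sample predictive properties}

\subsection{The decision problem}

The unknown parameter can be placed at either end of the record. Under
$P^\ini_\theta$, eq.~\eqref{eq:dgp} starts from $\theta_1=\theta$. Under
$P^\cur_\theta$, it ends at $\theta_{t+1}=\theta$, so that
$\theta_s=\theta-\sum_{r=s+1}^{t+1}\omega_r$. The \emph{initial-state} and
\emph{current-state} risks of a predictive density $\hat q$ are
\[
R_t^{\bullet}(\theta,\hat q)=\E_\theta^{\bullet}\log
\frac{\phi_1(y_{t+1}-F_{t+1}\theta_{t+1})}{\hat q(y_{t+1}\mid y_{1:t})},
\qquad \bullet\in\{\ini,\cur\}.
\]
The expectation includes the covariates. The second risk follows \citet{TM} in
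treating the coefficients at the forecast date as the parameter. The first has the
advantage that one data law serves for all $t$.

\begin{lem}\label{lem:bench}
Under both risks, $\hat p_t$ has constant risk
$r_t=\frac12\E\log\det\{I+F_{t+1}(C_t^*+wI)F_{t+1}^\top\}$ and is minimax.
\end{lem}

This is the standard equalizer argument \citep{LB,GLX,TM}, recalled in
Appendix~\ref{app:basic}. Thus a model is \emph{exact minimax} at time $t$ if and
only if $R_t^\bullet(\theta,\hat q_t)\le r_t$ for all $\theta$. We say that it
\emph{strictly dominates} the DLM if the inequality is strict for all $\theta$.

\subsection{Minimaxity without equivariance}\label{sec:reg}

\begin{theorem}\label{thm:cur}
\textup{(a)} If $d\le2$, no stationary model is exact minimax at any time, under
either risk.

\textup{(b)} If $d\ge3$, there are a time $t_1$ and a stationary, ergodic,
reversible Markov state process that strictly dominates the DLM in current-state
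risk at every $t\ge t_1$.
\end{theorem}

An intercept and two Gaussian covariates therefore suffice for (b), whatever the
value of $w$. The state process has transition density
\begin{equation}\label{eq:chain}
\frac{\phi_w(x'-x)\,\psi(x')}{(\phi_w*\psi)(x)},\qquad
\psi(x)=(R^2+|x|^2)^{-a/4},\qquad d<a<4(d-2),
\end{equation}
with $R$ large. The bound $a>d$ gives the chain an invariant probability. The bound
$a<4(d-2)$ ensures that its pull toward the origin lowers the risk. The proofs are
in Appendices~\ref{app:low} and~\ref{app:uniform}.

Under the other risk, such an advantage cannot last.

\begin{theorem}\label{thm:ini}
Let $d\ge3$. If a stationary model is exact minimax in initial-state risk at time
$t$, then $(d-2)\delta_t>2w$. At most $(d-2)\E\tr C_{t_0}/(2dw)$ times satisfy this
inequality.
\end{theorem}

The proof, in Appendix~\ref{app:ini}, has two steps.
\begin{enumerate}
\item By stationarity, $y_{1:t}$ and $y_{2:t+1}$ have the same density. Predicting
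$y_{t+1}$ as well as the DLM does then limits how fast that density can decay in
space.
\item Unless $(d-2)\delta_t>2w$, the permitted decay is too slow for the density to
be integrable.
\end{enumerate}

\subsection{Exact thresholds}\label{sec:exact}

For the local level model we can decide every case. Define $\eta>0$ by
$w=2(\cosh\eta-1)$, and set
\[
c_t=\frac{\cosh\{(t+\frac12)\eta\}}{\cosh(\eta/2)},\qquad
d^*(b)=\begin{cases}8/(3-b),&0<b\le2,\\ 2b^2,&b\ge2.\end{cases}
\]
The sequence $c_t$ increases from $c_1=1+w$ to infinity.

\begin{theorem}\label{thm:exact}
In the local level model, a stationary model that is exact minimax at time $t\ge1$
exists
\begin{enumerate}
\item[\textup{(a)}] in initial-state risk, if and only if $d>d^*(c_t)$;
\item[\textup{(b)}] in current-state risk, if and only if $d>d^*(1/c_t)$.
\end{enumerate}
For each risk, a single stationary ergodic Markov state process strictly dominates
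the DLM at all the times that satisfy the condition.
\end{theorem}

Solved for $t$, the conditions read as follows.
\begin{center}
\begin{tabular}{lccccc}
\hline
Risk & $d\le2$ & $d=3$ & $d=4$ & $5\le d\le8$ & $d\ge8$\\
\hline
Initial-state & never & never & never & $c_t<3-8/d$ & $c_t<\sqrt{d/2}$\\
Current-state & never & $c_t>3$ & always & always & always\\
\hline
\end{tabular}
\end{center}
Necessity is proved in Appendix~\ref{app:sharp} and sufficiency in
Appendix~\ref{app:finite}.

\subsection{Discussion}

As $w\to0$ with $t$ fixed, both thresholds tend to $d^*(1)=4$, the dimension above
which the static theory supplies proper Bayes minimax rules. Drift moves the two
thresholds in opposite directions. Late observations say almost nothing about
$\theta_1$, so the gain from shrinking it dies out, while the cost of altering the
dynamics remains. The current state receives fresh uncertainty in every period, so
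the gain from shrinking it is renewed.

The two branches of $d^*$ correspond to two ways of being stationary. On the first
branch, the smooth pull of \eqref{eq:chain} reaches the threshold. On the second,
we reach it with a weaker pull combined with rare restarts.

\begin{remark}\label{rem:path}
For a scalar response, averaging over the covariates is essential in
Theorem~\ref{thm:cur}(b). Suppose that current-state minimaxity is required
conditionally on almost every covariate path, which is the path-wise reading of
\citet{TM}. Then no stationary model is minimax, for any $d$. This is proved at the
end of Appendix~\ref{app:low}.
\end{remark}

\section{Extension to long horizons}\label{sec:long}

The laws $P^\cur_\theta$ for different $t$ are not marginals of one process, so
current-state gains cannot be added up along a series. The cumulative loss relative
to the DLM is instead
\[
\Reg_T(\theta)=\sum_{t=t_0}^{T-1}\{R_t^\ini(\theta,\hat q_t)-r_t\}.
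\]
We return to the general model \eqref{eq:dgp} and put $G_T=\sum_{s=1}^Ts^{-d/2}$.
This is the order of the expected time that the walk spends near its starting point.

\begin{theorem}\label{thm:kraft}
\textup{(a)} For every stationary model and every $\theta$,
\[
\sum_{T\ge t_0}\frac{\exp\{-\Reg_T(\theta)\}}{G_T}<\infty,
\qquad\text{and}\qquad \Reg_T(\theta)-\log\frac{T}{G_T}\to\infty .
\]

\textup{(b)} Let $(\beta_T)$ be nondecreasing with $\sum_Te^{-\beta_T}/G_T<\infty$.
Then some stationary ergodic state process satisfies
$\sup_T\{\Reg_T(\theta)-\beta_T\}<\infty$ for every $\theta$. In the local level
model the bound is uniform in $\theta$.
\end{theorem}

For example, $\beta_T=\log(T/G_T)+2\log\log(T+2)$ is attainable. Up to a bounded
term, $\log(T/G_T)$ equals $\frac12\log T$ for $d=1$, $\log T-\log\log T$ for $d=2$,
and $\log T$ for $d\ge3$. The price of stationarity thus stops growing with the
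dimension once the walk is transient.

Part (a) rests on a weighted form of the recurrence argument of \citet{Kac}.
Part (b) uses a random walk with resetting, a device familiar from \citet{EM}, with
lifetimes matched to $\beta_T$. The proof is in Appendix~\ref{app:kraft}.

\section{Numerical illustration}\label{sec:num}

The limiting discount factor of the local level DLM is $e^{-\eta}$ \citep{WH}. The
table gives the times at which Theorem~\ref{thm:exact} allows a stationary model to
be exact minimax.
\begin{center}
\begin{tabular}{ccccc}
\hline
 & Current-state & \multicolumn{3}{c}{Initial-state}\\
Discount factor & $d=3$ & $d=5$ & $d=7$ & $d=12$\\
\hline
0.95 & $t\ge34$ & $t\le16$ & $t\le23$ & $t\le29$\\
0.99 & $t\ge175$ & $t\le85$ & $t\le121$ & $t\le153$\\
\hline
\end{tabular}
\end{center}
Each cutoff is comparable to the memory $1/\eta$ of the filter, and so falls within
the length of an ordinary monthly series.

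\section{Summary and Additional Comments}

In the setting of \eqref{eq:dgp}, exact minimaxity does not by itself force a
non-stationary model. From three coefficients on, a stationary model can beat the
current-state benchmark indefinitely. The initial-state risk does separate the two
kinds of model: every stationary model eventually misses the benchmark and
accumulates a logarithmic regret.

Our dominating models establish existence. Their gains are at most of order
$R^{-2}$ with $R$ large, and we have not tried to maximize them. We have not treated
unknown or stochastic volatility, or lagged responses as covariates. The exact
finite sample threshold for random covariates also remains open.

\begin{thebibliography}{99}
\bibitem[Blyth(1951)]{Bly} Blyth, C. R. (1951). On minimax statistical decision
procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
\bibitem[Brown(1971)]{Bro} Brown, L. D. (1971). Admissible estimators, recurrent
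diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42,
855--903.
\bibitem[Brown et~al.(2008)]{BGX} Brown, L. D., E. I. George, and X. Xu (2008).
Admissible predictive density estimation. \emph{Ann. Statist.} 36, 1156--1170.
\bibitem[Evans and Majumdar(2011)]{EM} Evans, M. R. and S. N. Majumdar (2011).
Diffusion with stochastic resetting. \emph{Phys. Rev. Lett.} 106, 160601.
\bibitem[George et~al.(2006)]{GLX} George, E. I., F. Liang, and X. Xu (2006).
Improved minimax predictive densities under Kullback-Leibler loss.
\emph{Ann. Statist.} 34, 78--91.
\bibitem[Kac(1947)]{Kac} Kac, M. (1947). On the notion of recurrence in discrete
stochastic processes. \emph{Bull. Amer. Math. Soc.} 53, 1002--1010.
\bibitem[Komaki(2001)]{Kom} Komaki, F. (2001). A shrinkage predictive distribution
for multivariate normal observables. \emph{Biometrika} 88, 859--864.
\bibitem[Liang(2002)]{Lia} Liang, F. (2002). \emph{Exact Minimax Procedures for
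Predictive Density Estimation and Data Compression}. Ph.D. thesis, Yale University.
\bibitem[Liang and Barron(2004)]{LB} Liang, F. and A. Barron (2004). Exact minimax
strategies for predictive density estimation, data compression, and model
selection. \emph{IEEE Trans. Inform. Theory} 50, 2708--2726.
\bibitem[Stam(1959)]{Sta} Stam, A. J. (1959). Some inequalities satisfied by the
quantities of information of Fisher and Shannon. \emph{Inform. Control} 2, 101--112.
\bibitem[Strawderman(1971)]{S71} Strawderman, W. E. (1971). Proper Bayes minimax
estimators of the multivariate normal mean. \emph{Ann. Math. Statist.} 42, 385--388.
\bibitem[Strawderman(1972)]{S72} Strawderman, W. E. (1972). On the existence of
proper Bayes minimax estimators of the mean of a multivariate normal distribution.
\emph{Proc. Sixth Berkeley Symp.} 1, 51--55.
\bibitem[Takanashi and McAlinn(2019)]{TM} Takanashi, K. and K. McAlinn (2019).
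Equivariant online predictions of non-stationary time series. arXiv:1911.08662.
\bibitem[West and Harrison(1997)]{WH} West, M. and J. Harrison (1997).
\emph{Bayesian Forecasting and Dynamic Models} (2nd ed.). Springer.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary material}

We write $\br{x}=(1+|x|^2)^{1/2}$, $\Delta$ for the Laplacian and $\nabla^2$ for the
Hessian. The symbol $\lesssim$ hides a constant that does not depend on the tuning
parameters $S$ and $R$ introduced below.

\section{Basic identities}\label{app:basic}

By Bayes' formula, the densities under the two families are
\begin{equation}\label{eq:factor}
\begin{gathered}
p^\ini_\theta(y_{1:n})=m_n\,\phi_{C_n}(X_n-\theta),\\
p^\cur_\theta(y_{1:t})=m_t\,\phi_{C^*_t+wI}(Z_t-\theta),\qquad
p^\cur_\theta(y_{1:t+1})=m_{t+1}\,\phi_{C^*_{t+1}}(Z_{t+1}-\theta).
\end{gathered}
\end{equation}
In each case the posterior mean is the generalized least squares estimate. Given
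the covariates, it is normal with mean $\theta$ and the displayed covariance, and it
is independent of the residuals.

\begin{proof}[Proof of Lemma~\ref{lem:bench}]
Given the covariates, $\theta_{t+1}-Z_t\sim N(0,C_t^*+wI)$ under either family. This
gives the constant risk $r_t$. By \eqref{eq:factor}, $r_t$ exceeds the initial-state
Bayes risk of the prior $N(0,sI)$ by
$\frac12\E\log\{\det(sI+C_t)/\det(sI+C_{t+1})\}\le\E\tr C_t/(2s)$. This tends to zero
as $s\to\infty$. For the current-state risk, replace $(C_t,C_{t+1})$ by
$(C_t^*+wI,C^*_{t+1})$.
\end{proof}

For a stationary model, put $L_t=q_t/m_t$. Its advantage over the DLM is
\[
A_t^\bullet(\theta)=r_t-R_t^\bullet(\theta,\hat q_t)
=\E^\bullet_\theta\log(L_{t+1}/L_t).
\]
Let $\Lambda_t(\theta)=\E^\ini_\theta\log L_t$ and
$K_t(\theta)=\E^\ini_\theta\log(p^\ini_\theta/q_t)$. By \eqref{eq:factor},
\begin{equation}\label{eq:LK}
\Lambda_t(\theta)=-K_t(\theta)-\tfrac12\E\log\det(2\pi eC_t).
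\end{equation}
The last term is bounded in $t$, because
$(F_1^\top F_1+w^{-1}I)^{-1}\preceq C_t\preceq C_{t_0}$. The matrix on the left is the
covariance of $\theta_1$ when $\theta_2$ is also revealed. Condition \eqref{eq:tail}
gives $K_t(\theta)\lesssim\br\theta^2$ for fixed $t$. Using also Jensen's inequality,
\begin{equation}\label{eq:Lam}
\E^\ini_\theta|\log L_t|\lesssim\br\theta^2,\qquad
\int e^{\Lambda_t(\theta)}\,d\theta\le\int L_t\,d\M=1 .
\end{equation}

Let $\Ent(g)=-\int g\log g$ and $I(g)=\int|\nabla g|^2/g$. For a radial, integrable
$g\ge0$ with finite second moment, and matrices $0\preceq C\preceq C'$,
\begin{equation}\label{eq:db}
\Ent(g*\phi_{C'})-\Ent(g*\phi_C)\le\frac{\tr(C'-C)}{2d}\,I(g).
\end{equation}
Indeed, by de Bruijn's identity \citep{Sta}, the derivative of the entropy along the
segment from $C$ to $C'$ is $\frac12\tr\{(C'-C)\mathcal I\}$, where $\mathcal I$ is
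the Fisher information matrix. Convolution decreases that matrix, and for $g$
itself it equals $d^{-1}I(g)$ times the identity.

\section{Lower bounds}

Fix $t$. Write $y=y_{1:t+1}$, $z=y_{1:t}$ and $z'=y_{2:t+1}$, each with its
covariates, and put $L=L_{t+1}$ and $f=L_t$. Then \eqref{eq:stat} gives
\begin{equation}\label{eq:two}
\E_\M[L\mid z]=f(z),\qquad \E_\M[L\mid z']=f(z').
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cur}(a) and Remark~\ref{rem:path}}\label{app:low}

We first use the method of \citet{Bly}, as in \citet{BGX}. For an unnormalized
radial prior $g$, let $\E_g=\int g(\theta)\E^\bullet_\theta\,d\theta$ and let
$\hat p_g$ be the Bayes predictive density. If $\hat q_t$ is minimax, then
\[
\E_g\KL(\hat p_g\,\|\,\hat q_t)\le\E_g\KL(\hat p_g\,\|\,\hat p_t)
\le\tfrac12(w+\delta_t)I(g).
\]
The second inequality holds because, by \eqref{eq:factor}, the middle term is an
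expected entropy difference of the form \eqref{eq:db}. Pinsker's inequality gives
$\E_g\|\hat q_t-\hat p_t\|_1^2\lesssim I(g)$. Take
$\sqrt{g(x)}=\min\{1,(1-\log|x|/\log S)_+\}$. Then $g=1$ on the unit ball, and for
$d\le2$ we have $I(g)\to0$ as $S\to\infty$. Hence $\hat q_t=\hat p_t$ almost
everywhere.

This is impossible for a stationary model, in any dimension. It would give
$L=f(z)$, and so $f(z')=\E_\M[f(z)\mid z']$. The integral of $f/(1+f)$ is finite and
is the same for $z$ and $z'$. Strict concavity therefore forces $f(z)=f(z')$ almost
everywhere. Iterating, $f(y_{1:t})=f(y_{t+1:2t})$. On these two disjoint blocks $\M$
is equivalent to a product measure, so $f$ is constant. But $\int f\,d\M=1$ and $\M$
is infinite, a contradiction.

For Remark~\ref{rem:path}, fix the covariates. If $F_{t+1}=0$, then $\hat p_t$ has
zero risk and is the only minimax rule. Otherwise restrict $\theta$ to the line
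$\tau(C_t^*+wI)F_{t+1}^\top$, $\tau\in\R$. By \eqref{eq:factor}, $F_{t+1}Z_t$ is
sufficient for $\tau$ in $y_{1:t}$, and the flat prior on $\tau$ yields $\hat p_t$.
The argument above, in dimension one, again gives $\hat q_t=\hat p_t$. \qed

\subsection{A family of test priors}

From here on $d\ge3$. Our test priors are truncated Green functions, in the spirit
of the link between risk and diffusions found by \citet{Bro}. For $S\ge1$, let
\[
g(x)=\int_1^\infty\phi_s(x)\chi(s)\,ds,\qquad \chi(s)=\min\{1,(S/s)^3\}.
\]
This function has finite mass and a finite second moment.

\begin{lem}\label{lem:g}
\textup{(i)} $g(x)\lesssim\br x^{2-d}$, and $|\nabla^jg(x)|\lesssim g(x)\br x^{-j}$
for $j=1,2$.

\textup{(ii)} $I(g)\le(d-2)\log S+O(1)$.

\textup{(iii)} Suppose that $-\Lambda(x)\lesssim\br x^2$ and $\int e^\Lambda<\infty$.
For fixed $0\le v_0<v_1$, as $S\to\infty$,
\[
\int(g*\phi_{v_0}-g*\phi_{v_1})\Lambda-(v_1-v_0)\frac d2\log S\to+\infty .
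\]
\end{lem}

\begin{proof}
(i) The first bound follows from $\chi\le1$. For the second, use
$|\nabla^j\phi_s(x)|\lesssim(s+|x|^2)^{-j/2}\phi_{2s}(x)$ and $\chi(s)\le8\chi(2s)$.

(ii) We have $|x||\nabla\phi_s|=d\phi_s+2s\,\partial_s\phi_s$. Integration by parts
in $s$ gives
\[
|x||\nabla g|=(d-2)g-2\phi_1+6\tilde g,\qquad \tilde g=\int_S^\infty\phi_s\chi\,ds .
\]
Multiply by $|\nabla g|/(|x|g)$ and use (i) to obtain
\[
I(g)\le(d-2)\int\frac{|\nabla g|}{|x|}+O(1)\int\frac{\tilde g}{|x|^2}.
\]
The first integral equals $\int_1^\infty\chi(s)s^{-1}ds=\log S+\frac13$. The second
equals $1/\{3(d-2)\}$.

(iii) The heat equation gives $\frac12\Delta g=\mu_S-\phi_1$, where
$\mu_S=\int_S^\infty3S^3s^{-4}\phi_s\,ds$ is a probability density bounded by
$S^{-d/2}$. Hence $g*\phi_{v_0}-g*\phi_{v_1}=(v_1-v_0)(\bar\phi-\bar\mu_S)$, where
$\bar\phi$ and $\bar\mu_S$ are the averages of $\phi_{1+v}$ and $\mu_S*\phi_v$ over
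$v\in[v_0,v_1]$. The integral $\int\bar\phi\Lambda$ is finite and free of $S$. The
functions $S^{d/4}\bar\mu_S$ are bounded in $L^2$ and tend to zero uniformly, so they
tend to zero weakly in $L^2$. Since $e^{\Lambda/2}\in L^2$, Jensen's inequality gives
\[
\int\bar\mu_S\Lambda+\frac d2\log S\le2\log\int S^{d/4}\bar\mu_S\,e^{\Lambda/2}
\to-\infty.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ini}}\label{app:ini}

The mixture $\int g(\theta)P^\ini_\theta\,d\theta$ has $\M$-density
$\Gamma=(g*\phi_{C_{t+1}})(X_{t+1})$. Its marginal on $z'$ has density
$\Gamma_1=(g*\phi_{C'+wI})(X')$, where $(X',C')$ are $(X_t,C_t)$ computed from $z'$.
The matrix $C'+wI$ is the posterior covariance of $\theta_1$ given $z'$, so
$C'+wI\succeq C_{t+1}$. The integrals below converge absolutely by \eqref{eq:Lam}.

By \eqref{eq:two}, $L/f(z')$ is a conditional density given $z'$, relative to $\M$.
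Nonnegativity of KL divergence and \eqref{eq:db} give
\[
\int\Gamma\log\frac{L}{f(z')}\,d\M\le\int\Gamma\log\frac{\Gamma}{\Gamma_1}\,d\M
=\E\{\Ent(g*\phi_{C'+wI})-\Ent(g*\phi_{C_{t+1}})\}\le\frac{w+\delta_t}2I(g).
\]
Minimaxity gives $\int\Gamma\log\{L/f(z)\}\,d\M\ge0$. Under the mixture, $\theta_2$
has density $g*\phi_w$. Subtracting the two inequalities therefore yields
\[
\int(g-g*\phi_w)\Lambda_t\le\frac{w+\delta_t}2I(g).
\]
By \eqref{eq:Lam} and Lemma~\ref{lem:g}(ii) and (iii), this can hold for all $S$ only
if $wd<(w+\delta_t)(d-2)$, that is, $(d-2)\delta_t>2w$. The count of such times
follows from $d\sum_t\delta_t\le\E\tr C_{t_0}$. \qed

\subsection{Necessity in Theorem~\ref{thm:exact}}\label{app:sharp}

In the local level model all covariances are multiples of the identity, and we
treat them as scalars. The posterior precision of $\theta_{1:t+1}$ is $I$ plus
$w^{-1}$ times the Laplacian of a path graph, and the posterior mean is its inverse
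applied to $y$. The last column $u$ of the inverse satisfies $(1+w)u_1=u_2$ and
$(2+w)u_s=u_{s-1}+u_{s+1}$ for $2\le s\le t$. So
$u_s\propto\cosh\{(s-\frac12)\eta\}$. It follows that
\begin{equation}\label{eq:upd}
Z_{t+1}-Z_t=c_t(X_{t+1}-X_t),\qquad X_{t+1}-X_t\sim N(0,\delta_tI),
\end{equation}
and these updates are independent of $z$ under $\M$. Let $D_n$ be the posterior
covariance between $\theta_1$ and $\theta_n$ given $y_{1:n}$. The covariance of an
update equals the drop in posterior covariance, and $C_n^*=C_n$. Therefore
\begin{equation}\label{eq:wd}
w=(c_t^2-1)\delta_t,\qquad D_t-D_{t+1}=c_t\delta_t .
\end{equation}

Suppose that a stationary model is exact minimax at time $t$. Then $d\ge3$ by
Theorem~\ref{thm:cur}(a). Put $b=c_t$ for the initial-state risk and $b=1/c_t$ for
the current-state risk. If $b\ge2$, we are in the first case, and
Theorem~\ref{thm:ini} with \eqref{eq:wd} gives $d>2b^2$. It remains to prove that
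$d(3-b)>8$ when $b<2$. The idea is to split the test mixture in two, and to apply a
different identity of \eqref{eq:two} to each part.

\emph{Step 1: two linear statistics.} Regard $X$ and $Z$ as functions of a block of
observations. Put $(W,\tilde W,\sigma)=(X,Z,\delta_t)$ for the initial-state risk and
$(W,\tilde W,\sigma)=(Z,X,c_t^2\delta_t)$ for the current-state risk. Let
$N=(\tilde W-W)/(b-1)$, noting that $b\ne1$. By \eqref{eq:upd} and its time reversal,
\[
W(y)-W(z)=N(y)-N(z)=\xi,\qquad W(y)-W(z')=b\xi',\quad N(y)-N(z')=-\xi'.
\]
Here $\xi$ and $\xi'$ are $N(0,\sigma I)$ and are independent of $z$ and $z'$,
respectively. Define $Y=W-(2-b)N$ and $U=W+N$. Then $Y+(2-b)U=(3-b)W$, and
\begin{equation}\label{eq:YU}
Y(y)-Y(z)=(b-1)\xi,\qquad Y(y)-Y(z')=2\xi',\qquad U(y)-U(z)=2\xi .
\end{equation}
Each of $W,Y,U$ is a linear combination of observations with weights summing to one.
Under $\M$ it is therefore Lebesgue distributed and independent of the differences
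$y_i-y_j$, which are Gaussian.

\emph{Step 2: the split.} Below, $W,Y,U$ without an argument are evaluated at $y$. Put
\[
\Gamma=g(Y),\qquad \Gamma'=\{(3-b)g(W)-\Gamma\}_+,\qquad
\Gamma''=\{\Gamma-(3-b)g(W)\}_+ ,
\]
so that $\Gamma+\Gamma'=(3-b)g(W)+\Gamma''$. These functions are bounded and have
finite second moments under $\M$. Since $m_t$ and $m_{t+1}$ are bounded,
\eqref{eq:tail} bounds $-\log L$ and $-\log f$ by a multiple of $\br y^2$. Also
$\log L\le L$ and $\log f\le f$. So all the integrals below converge absolutely.

Since $C_{t+1}<1$, the function $g$ is the convolution of a finite prior with
$\phi_{C_{t+1}}$. By \eqref{eq:factor}, minimaxity gives
$\int g(W)\log\{L/f(z)\}\,d\M\ge0$.

Let $s(y)=1+\max_{i,j}|y_i-y_j|$. Because $3-b>1$ and
$|\nabla\log g(x)|\lesssim\br x^{-1}$, the function $\Gamma''$ vanishes unless
$\br W\lesssim s(y)$. On that set $\br y^2$ is $\M$-integrable, and
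$\Gamma''\lesssim1$. Hence $\int\Gamma''\log\{L/f(z)\}\,d\M\ge-O(1)$, uniformly in
$S$. Combining the two bounds,
\begin{equation}\label{eq:split}
\int\Gamma\log\frac{f(z)}{f(z')}\,d\M\le
\int\Gamma\log\frac L{f(z')}\,d\M+\int\Gamma'\log\frac L{f(z)}\,d\M+O(1).
\end{equation}

\emph{Step 3: the right side.} By \eqref{eq:YU},
$\E_\M[\Gamma\mid z']=(g*\phi_{4\sigma})(Y(z'))$. As in Appendix~\ref{app:ini}, the
first integral on the right is at most
$\Ent(g*\phi_{4\sigma})-\Ent(g)\le2\sigma I(g)$.

For the second, we use that for $\gamma\ge0$ and $h,u>0$,
\[
\gamma\log u-h(u-1)\le\gamma\log\frac\gamma h-\gamma+h
\le\frac{(\gamma-h)^2}{2h}+\frac{|\gamma-h|^3}{h^2}.
\]
Take $\gamma=\Gamma'$, $u=L/f(z)$ and $h=(2-b)g(U(z))$. Then
$\int h(u-1)\,d\M=0$ by \eqref{eq:two}.

Write $O^*(x)$ for a term whose size is at most $x$ times a fixed polynomial in
$s(y)$. Integrating $|\nabla\log g(x)|\lesssim\br x^{-1}$ along a segment shows that
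$g(x+v)/g(x)$ is bounded by a fixed power of $1+|v|$. In view of its support,
$\Gamma''=g(W)\,O^*(\br W^{-2})$. Put $v_W=\nabla\log g(W)$. Taylor's formula and
Lemma~\ref{lem:g}(i) give
\begin{align*}
\Gamma'&=(2-b)g(W)\{1+v_W^\top(U-W)+O^*(\br W^{-2})\},\\
h&=(2-b)g(W)\{1+v_W^\top(U(z)-W)+O^*(\br W^{-2})\},
\end{align*}
as well as $(2-b)g(W)/h=1+O^*(\br W^{-1})$. By \eqref{eq:YU}, the second integral in
\eqref{eq:split} is thus at most
\[
(2-b)\int g(W)\{2(v_W^\top\xi)^2+O^*(\br W^{-3})\}\,d\M=2(2-b)\sigma I(g)+O(1).
\]
We used that $\xi$ and $s(y)$ are independent of $W$, and that
$\int g(x)\br x^{-3}dx\lesssim1$.

\emph{Step 4: the left side.} Let $\Lambda(x)=\E_\M[\log f(z)\mid Y(z)=x]$. Then
$-\Lambda(x)\lesssim\br x^2$, and $\int e^\Lambda\le1$ by Jensen's inequality. By
\eqref{eq:YU} and Step 3, inequality \eqref{eq:split} becomes
\[
\int(g*\phi_{(b-1)^2\sigma}-g*\phi_{4\sigma})\Lambda\le2(3-b)\sigma I(g)+O(1).
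\]
Lemma~\ref{lem:g}(ii) and (iii) now force $\{4-(b-1)^2\}d/2<2(3-b)(d-2)$. Since
$4-(b-1)^2=(3-b)(1+b)$, this says that $(1+b)d<4(d-2)$, or $d(3-b)>8$. \qed

\section{Constructions}

Let $R\ge1$, $a>d$ and $\rho(x)=(R^2+|x|^2)^{1/2}$. Let $\pi\propto\rho^{-a}$ be a
probability density and put $\ell=\log\pi$. We have
$|\nabla^j\ell|\lesssim\rho^{-j}$ for $j=1,2,3$, and
\begin{equation}\label{eq:peetre}
(1+|u|)^{-1}\le\rho(x+u)/\rho(x)\le1+|u| .
\end{equation}
Differentiation gives $\Delta\ell=-a(d-2|x|^2/\rho^2)/\rho^2$ and
$|\nabla\ell|^2=a^2|x|^2/\rho^4$. So, for $\gamma\ge0$,
\begin{equation}\label{eq:super}
-(\Delta\ell+\gamma|\nabla\ell|^2)\ge a(d-2-\gamma a)\rho^{-2}.
\end{equation}

The chain \eqref{eq:chain} has $\psi\propto\sqrt\pi$. Put
$V=\log\{(\phi_w*\psi)/\psi\}$. We have
$\phi_w*\psi-\psi=\frac12\int_0^w\phi_u*\Delta\psi\,du$ and
$|\nabla^j\psi|\lesssim\psi\rho^{-j}$. With \eqref{eq:peetre}, these give
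\begin{equation}\label{eq:V}
V=\frac w2\Big(\frac{\Delta\ell}2+\frac{|\nabla\ell|^2}4\Big)+O(\rho^{-3}),\qquad
|\nabla V|\lesssim\rho^{-3}.
\end{equation}
The chain is reversible with respect to $\psi^2e^V$, which is integrable because
$a>d$. It is ergodic because its transition density is positive. Relative to the
flat prior random walk, its stationary path $\theta_{1:n}$ has density
\begin{equation}\label{eq:weight}
\text{const}\cdot\psi(\theta_1)\psi(\theta_n)
\exp\Big\{V(\theta_1)-\sum_{s<n}V(\theta_s)\Big\},
\end{equation}
where the constant does not depend on $n$.

\begin{lem}\label{lem:tilt}
Let $(x_1,\dots,x_n)$ be Gaussian, with means $\mu_s\in\R^d$ and covariance blocks
$\Sigma_{sr}$. Let $H$ be $B$-Lipschitz in each $x_r$, and let $\tilde\E_\tau$ denote
expectation under the law tilted by $e^{\tau H}$. For $0\le\tau\le1$ and fixed $k$,
\[
(\tilde\E_\tau|x_s-\mu_s|^k)^{1/k}\lesssim\|\Sigma_{ss}\|^{1/2}+B\sum_r\|\Sigma_{sr}\|,
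\]
with a constant that depends only on $k$ and $d$. Moreover,
$|\log\E e^H-\E H-\frac12\Var H|\le2\sup_{0\le\tau\le1}\tilde\E_\tau|H|^3$.
\end{lem}

\begin{proof}
Let $\xi$ be a coordinate of $x_s-\mu_s$ and let $k$ be even. Gaussian integration
by parts gives
\[
\tilde\E_\tau\xi^k\le(k-1)\|\Sigma_{ss}\|\,\tilde\E_\tau\xi^{k-2}
+B\sum_r\|\Sigma_{sr}\|\,\tilde\E_\tau|\xi|^{k-1}.
\]
H\"older's inequality then proves the first claim. The second is Taylor's formula
for $\tau\mapsto\log\E e^{\tau H}$, whose third derivative is
$\tilde\E_\tau(H-\tilde\E_\tau H)^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cur}(b)}\label{app:uniform}

We use the chain \eqref{eq:chain} and work under $P^\cur_\theta$. Constants in this
subsection do not depend on $\theta$, $R$ or large $t$. The functions $\rho$ and
$\ell$ are evaluated at $\theta$ unless another argument is shown. Only moments up to
a fixed order $k$ are needed.

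\emph{Step 1: the flat prior smoother forgets quickly.} Given $y_{1:t}$, the flat
prior posterior of the path is a Gaussian Markov chain run backward. Let $\Pi_s$ be
the possibly singular precision of $\theta_s$ given $y_{1:s}$. The regression matrix
of $\theta_s$ on $\theta_{s+1}$ is $J_s=(I+w\Pi_s)^{-1}$, and the residual covariance
is $wJ_s\preceq wI$.

Always $\|J_s\|\le1$. For $s\ge t_0$, $\Pi_s$ is at least the positive definite
precision obtained from the last $t_0$ observations alone. Along disjoint blocks
this bounds $\|J_s\|$ by i.i.d.\ variables that are almost surely less than one. So
$\bar J_{s,j}=\prod_{i=s}^{j-1}\|J_i\|$ decays exponentially in $j-s$, in every $L^k$.

Given also $\theta_{t+1}=x$, the state $\theta_s$ has mean $\mu_s+M_s(x-\theta)$,
where $M_s=J_s\cdots J_t$ and $\mu_s=\E^\cur_\theta[\theta_s\mid y_{1:t}]$. The
covariance blocks satisfy
$\|\Sigma_{sr}\|\le w\sum_{j\ge\max(s,r)}\bar J_{s,j}\bar J_{r,j}$. Hence
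$\sum_r\|\Sigma_{sr}\|$ has bounded moments. By Jensen's inequality, $\mu_s-\theta$
has $L^k$ norm $\lesssim(t+1-s)^{1/2}$.

Finally, $\|C_t^*\|$ has bounded $k$th moments for large $t$. It is at most $nt_0w$
plus the minimum of $n$ independent copies of $\|C^*_{t_0}\|$, one from each of the
last $n$ blocks. That minimum exceeds $u$ with probability $O(u^{-n})$.

\emph{Step 2: the posterior under the stationary model.} Put $u_1=\ell/2$ and
$u_s=-V$ for $2\le s\le t$. Using flat prior posterior expectations, define
\[
h(x)=\psi(x)\,\E\Big[\exp\sum_{s\le t}u_s(\theta_s)\;\Big|\;\theta_{t+1}=x,\ y_{1:t}\Big],
\qquad H(x)=\log\frac{h(x)}{h(\theta)}.
\]
By \eqref{eq:weight},
\begin{equation}\label{eq:ratio}
\frac{L_{t+1}}{L_t}=
\frac{\E[e^{H(\theta_{t+1})}\mid y_{1:t+1}]}{\E[e^{H(\theta_{t+1})}\mid y_{1:t}]}.
\end{equation}
Let $\tilde\E_x$ refer to the conditional law in the definition of $h(x)$, tilted by
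$\exp\sum u_s$. Then
\[
\nabla H(x)=\tfrac12\nabla\ell(x)+\sum_{s\le t}M_s^\top\tilde\E_x\nabla u_s(\theta_s).
\]
In particular, the Lipschitz constant of $H$ is $\lesssim1+\sum_s\|M_s\|$, which has
bounded moments.

By \eqref{eq:peetre} and \eqref{eq:V},
\[
|\nabla V(\theta_s)|\lesssim\rho^{-3}(1+|\theta_s-\theta|)^3,\qquad
|\nabla\ell(\theta_1)-\nabla\ell|\lesssim\rho^{-2}(1+|\theta_1-\theta|)^3.
\]
By Step 1 and Lemma~\ref{lem:tilt},
$\tilde\E_x(1+|\theta_s-\theta|)^3\le N_s(1+|x-\theta|)^3$, where $N_s$ has $L^k$ norm
$\lesssim(t+1-s)^{3/2}$. The exponential decay of $M_s$ absorbs this growth.
Integrating $\nabla H$ from $\theta$ gives
\begin{equation}\label{eq:H}
\Big|H(\theta+\zeta)-\tfrac12\nabla\ell^\top(I+M_1)\zeta
-\tfrac14\zeta^\top\nabla^2\ell\,\zeta\Big|
\le N(1+|\zeta|)^6(\rho^{-3}+\epsilon_t\rho^{-2}).
\end{equation}
Here $N$ is bounded in $L^k$. The symbol $\epsilon_t$ denotes a deterministic
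sequence that tends to zero and does not depend on $\theta$ or $R$.

\emph{Step 3: the advantage.} Apply Lemma~\ref{lem:tilt} to the denominator and the
numerator of \eqref{eq:ratio}. The posterior covariances are $C=C_t^*+wI$ and
$C=C^*_{t+1}$, respectively. The cubic remainder has expectation $O(\rho^{-3})$ by
\eqref{eq:H} and the moment bounds above.

Given the covariates, a posterior draw minus $\theta$ has law $N(0,2C)$, and $M_1$ is
fixed. So the linear term of \eqref{eq:H} has mean zero. Since $M_1\to0$ in $L^k$, the
expected logarithm of the denominator or numerator is
\[
\tfrac12\tr(\E C\,\nabla^2\ell)+\tfrac18\nabla\ell^\top\E C\,\nabla\ell
+O(\rho^{-3}+\epsilon_t\rho^{-2}).
\]
Now $\E(C^*_t+wI-C^*_{t+1})=wI+\E(C_t-C_{t+1})\to wI$. Subtracting, and using
\eqref{eq:super},
\begin{align*}
A_t^\cur(\theta)&=-\frac w2\Big(\Delta\ell+\frac{|\nabla\ell|^2}4\Big)
+O(\rho^{-3}+\epsilon_t\rho^{-2})\\
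&\ge\Big\{\frac{wa}2\Big(d-2-\frac a4\Big)-O(R^{-1}+\epsilon_t)\Big\}\rho^{-2}.
\end{align*}
For $d\ge3$ we can choose $d<a<4(d-2)$. The right side is then positive for all
$t\ge t_1$ and all large $R$, where $t_1$ does not depend on $R$. \qed

\subsection{Sufficiency in Theorem~\ref{thm:exact}}\label{app:finite}

\emph{Step 1: an expansion at a fixed time.} Let $0\le\alpha\le\frac12$. Suppose that
\[
V=\tfrac w2(\alpha\Delta\ell+\alpha^2|\nabla\ell|^2)+\kappa_0+O(\rho^{-3}),\qquad
|V|\lesssim\rho^{-2},\qquad |\nabla V|\lesssim\rho^{-3},
\]
for some function $\kappa_0$. Let $L_n^\circ$ be the flat prior posterior expectation,
given $y_{1:n}$, of
\begin{equation}\label{eq:weight2}
\exp\Big\{(1-\alpha)\ell(\theta_1)+\alpha\ell(\theta_n)-\sum_{s<n}V(\theta_s)\Big\}.
\end{equation}
Let $\theta+\zeta_s$, $s\le n$, be a path drawn from that posterior. Under either
family, $\zeta$ is centered Gaussian with a law free of $\theta$. Expand the exponent
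around $\theta$ using \eqref{eq:peetre}, and apply Lemma~\ref{lem:tilt} to the exponent
minus $\ell(\theta)$. Uniformly in $\theta$ and $R$,
\[
\E^\bullet_\theta\log L_n^\circ=\ell+\frac{s_n}2\Delta\ell+\frac{v_n}2|\nabla\ell|^2
-(n-1)V+O(\rho^{-3}),
\]
where $s_n=(1-\alpha)\Var\zeta_1+\alpha\Var\zeta_n$ and
$v_n=\Var\{(1-\alpha)\theta_1+\alpha\theta_n\mid y_{1:n}\}$.

Under $P^\ini_\theta$ we have $\Var\zeta_1=2C_n$. Also, $\zeta_n$ is the sum of three
independent terms: $X_n-\theta$, $Z_n-X_n$, and the posterior deviation from $Z_n$.
The first and third have variance $C_n$. The second is the conditional mean of
$\theta_n-\theta_1$ given the differences $y_i-y_j$, so its variance is
$(n-1)w-2(C_n-D_n)$. Hence $\Var\zeta_n=(n-1)w+2D_n$.

Under $P^\cur_\theta$, time reversal interchanges these two variances for $n=t+1$.
For $n=t$ they are interchanged and each is increased by $w$.

Put $\lambda=1+\alpha(c_t-1)$. By \eqref{eq:upd},
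$v_{t+1}-v_t=\alpha^2w-\lambda^2\delta_t$. By \eqref{eq:wd}, $s_{t+1}-s_t$ equals
$\alpha w-2\lambda\delta_t$ under $P^\ini_\theta$, and $\alpha w-2c_t\lambda\delta_t$
under $P^\cur_\theta$. Therefore
\begin{align}
\E^\ini_\theta\log(L^\circ_{t+1}/L^\circ_t)
&=-\lambda\delta_t\{\Delta\ell+\tfrac\lambda2|\nabla\ell|^2\}-\kappa_0+O(\rho^{-3}),
\label{eq:gin}\\
\E^\cur_\theta\log(L^\circ_{t+1}/L^\circ_t)
&=-\lambda\delta_t\{c_t\Delta\ell+\tfrac\lambda2|\nabla\ell|^2\}-\kappa_0+O(\rho^{-3}).
\label{eq:gcur}
\end{align}

\emph{Step 2: the branch $b\le2$.} The chain \eqref{eq:chain} corresponds to
$\alpha=\frac12$ and $\kappa_0=0$. The extra factors in \eqref{eq:weight} add to the
expansion only a term free of $n$, up to $O(\rho^{-3})$. So \eqref{eq:gin} and
\eqref{eq:gcur} are its advantages, with $\lambda=(1+c_t)/2$.

Let $b=c_t$ or $b=1/c_t$, according to the risk. By \eqref{eq:super}, the advantage at
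time $t$ is positive for all $\theta$ and all large $R$, provided that
$(1+b)a<4(d-2)$. If $b\le2$ and $d>d^*(b)$, some $a>d$ satisfies this inequality, and
the same $a$ works for every smaller $b$.

For the current-state risk, choose $a$ for the first time that satisfies the
condition. Appendix~\ref{app:uniform} covers all $t\ge t_1$, and the remaining times
are finite in number, so one large $R$ serves for all of them. For the initial-state
risk, the times that satisfy the condition, if any, form an interval $\{1,\dots,T\}$.
We have covered the case $c_T\le2$.

\emph{Step 3: a chain with restarts.} Now let $c_T>2$ and $d>2c_T^2$. Take
$\alpha=1/\{c_T(c_T-1)\}<\frac12$. For a small $\epsilon>0$, put
\[
\kappa_0=\tfrac w2(1-2\alpha)(\Delta\ell+|\nabla\ell|^2)_++\epsilon\rho^{-2},\qquad
V=\tfrac w2(\alpha\Delta\ell+\alpha^2|\nabla\ell|^2)+\kappa_0,
\]
and $k(x,x')=\phi_w(x'-x)\exp\{\alpha\ell(x')-\alpha\ell(x)-V(x)\}$. Taylor's formula
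gives
\begin{align*}
\kappa(x)&:=1-\int k(x,x')\,dx'=\kappa_0+O(\rho^{-3}),\\
\kappa^*(x')&:=1-\int\frac{\pi(x)k(x,x')}{\pi(x')}\,dx
=\kappa_0-\tfrac w2(1-2\alpha)(\Delta\ell+|\nabla\ell|^2)+O(\rho^{-3}).
\end{align*}
For large $R$, both functions lie between $\frac\epsilon2\rho^{-2}$ and
$O(\rho^{-2})$. Also $\int\pi\kappa=\int\pi\kappa^*$. Put
$\nu=\pi\kappa^*/\int\pi\kappa^*$. Then $k(x,x')+\kappa(x)\nu(x')$ is a positive
transition density that preserves $\pi$, so it defines a stationary ergodic chain.

The paths without a restart have weight \eqref{eq:weight2}. Thus
$L_n=L_n^\circ+q_n^\times/m_n$, where $q_n^\times$ is the contribution to $q_n$ of
paths with at least one restart. We show that this contribution is negligible.

By scaling, $\int\pi\kappa^*\gtrsim R^{-2}$. Hence $\nu\lesssim\pi\lesssim\rho^{-d}$.
Also $k\lesssim1$ by \eqref{eq:peetre}. Put $Q=\sum_{s\le n}|y_s-\theta|$. Keep the
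factor $\pi(\theta_1)$ and one factor $\kappa\nu$, and bound the other transitions by
constants. Then \eqref{eq:peetre} gives
$q_n^\times\lesssim\pi(\theta)\rho(\theta)^{-d-2}e^{O(Q)}$. Jensen's inequality gives
$L_n^\circ\gtrsim\pi(\theta)e^{-O(Q)}$. Since $\log(1+u)\le\sqrt u$ and
$p^\ini_\theta\lesssim m_n$,
\[
0\le\E^\ini_\theta\log\frac{L_n}{L_n^\circ}
\lesssim\rho^{-1-d/2}\int\sqrt{p^\ini_\theta}\;e^{O(Q)}\,dy_{1:n}\lesssim\rho^{-3}.
\]

So \eqref{eq:gin} is again the advantage. By \eqref{eq:wd} and \eqref{eq:super},
\[
\rho^2A^\ini_t(\theta)\ge a\delta_t\Big\{\lambda\Big(d-2-\frac{\lambda a}2\Big)
-\frac{c_t^2-1}2(1-2\alpha)(a+2-d)\Big\}-\epsilon-O(R^{-1}).
\]
The expression in braces decreases with $c_t$, because $\lambda\ge1$. At $t=T$ we have
$\lambda=1+1/c_T$, and for $a=d$ the expression equals
\[
\frac{(c_T^2-1)(d-2c_T^2)}{2c_T^2}>0 .
\]
Choose $a>d$ close to $d$, then $\epsilon$ small, then $R$ large. This makes
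$A_t^\ini(\theta)>0$ for all $\theta$ and all $t\le T$. \qed

\section{Proof of Theorem~\ref{thm:kraft}}\label{app:kraft}

By \eqref{eq:LK}, $\Reg_T(\theta)=\Lambda_{t_0}(\theta)-\Lambda_T(\theta)
=K_T(\theta)+O(1)$ for fixed $\theta$.

\subsection{Lower bound}

Let $U_s$ be the estimate $X_{t_0}$ computed from observations $s,\dots,s+t_0-1$.
Under $P^\ini_\theta$, the error $U_s-\theta_s$ is independent of $\theta_s$ and has a
fixed, square integrable law. For $k\ge1$, define
\[
h_k(u)=\frac{e^{-|u|}}{2G_{2^k}},\qquad
\varpi_k(u)=\tfrac13\,2^{-|k-\log_2\br u^2|},\qquad
\Phi_{n,k}=\varpi_k(U_n)\,h_k(U_1)\prod_{s=2}^n\{1-h_k(U_s)\}.
\]
Note that $h_k\le\frac12$ and $\sum_k\varpi_k\le1$.

Let $\E_q$ denote expectation under the stationary model, and put
\[
e_{n,k}=\E_q\Big[\varpi_k(U_n)\prod_{s=1}^n\{1-h_k(U_s)\}\Big].
\]
Stationarity gives $\E_q\Phi_{n,k}=e_{n-1,k}-e_{n,k}$ for $n\ge2$. The sum over $n$
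telescopes, so
\begin{equation}\label{eq:kac}
\sum_k\sum_{n\ge2}\E_q\Phi_{n,k}\le\sum_k\E_q\varpi_k(U_1)\le1 .
\end{equation}

Now let $2^k\le n<2^{k+1}$ and work under $P^\ini_\theta$. We bound the three factors
of $\Phi_{n,k}$ in turn.
\begin{itemize}
\item The vector $U_n/\sqrt n$ has a bounded density and a bounded second moment. So
$\E|\log(\br{U_n}^2/n)|=O(1)$, and $\E\log\varpi_k(U_n)\ge-O(1)$.
\item Since $\E|U_1|<\infty$, we have $\E\log h_k(U_1)\ge-\log G_n-O(1)$.
\item For $s\ge2$ the density of $U_s$ is $O(s^{-d/2})$. So
$\sum_{s=2}^n\E h_k(U_s)=O(G_n/G_{2^k})=O(1)$, and $\log(1-h_k)\ge-2h_k$.
\end{itemize}
Hence $\E^\ini_\theta\log\Phi_{n,k}\ge-\log G_n-O(1)$.

Put $T=n+t_0-1$. Jensen's inequality gives
$\E^\ini_\theta\log\Phi_{n,k}-K_T(\theta)\le\log\E_q\Phi_{n,k}$. Thus
$e^{-K_T(\theta)}/G_T\lesssim\E_q\Phi_{n,k}$, and the series converges by
\eqref{eq:kac}. Its terms decrease, because $K_T$ and $G_T$ are nondecreasing.
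Therefore $Te^{-K_T(\theta)}/G_T\to0$, which is the second claim. \qed

\subsection{Upper bound}

For $k\ge0$ let $a_k=e^{-\beta_{2^k}}/G_{2^k}$. Cauchy's condensation test gives
$\sum_k2^ka_k<\infty$. Hence
\[
\mathcal S(j)=\frac{\sum_ka_ke^{-j/2^k}}{\sum_ka_k},\qquad j\ge0,
\]
is a log-convex survival function with finite sum $\bar{\mathcal S}$.

Build the state process from independent blocks whose lengths exceed $j$ with
probability $\mathcal S(j)$. Within a block, the state at age $j=0,1,\dots$ is the
position after $j+1$ steps of a $N(0,wI)$ random walk started from the density
$\nu(x)\propto e^{-|x|}$. Take the stationary version of this regenerative process,
which is ergodic.

With probability $\mathcal S(j+T-1)/\bar{\mathcal S}$, the age at time $1$ is $j$ and
no new block starts at times $2,\dots,T$. Keeping only these events gives
\[
L_T\ge(\pi_T*\phi_{C_T})(X_T),\qquad
\pi_T=\bar{\mathcal S}^{-1}\sum_{j\ge0}\mathcal S(j+T-1)\,\nu*\phi_{(j+1)w}.
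\]
Here $\pi_1$ is the stationary density of the state.

Both $(j+1)^{d/2}\phi_{(j+1)w}(x)$ and $\mathcal S(j+T-1)/\mathcal S(j)$ are
nondecreasing in $j$. Apply Chebyshev's association inequality with weights
$\mathcal S(j)(j+1)^{-d/2}$, and then convolve with $\nu$. This yields
\[
\pi_T\ge\tau_T\pi_1,\qquad
\tau_T=\frac{\sum_j\mathcal S(j+T-1)(j+1)^{-d/2}}{\sum_j\mathcal S(j)(j+1)^{-d/2}}.
\]
For $2^k\le T<2^{k+1}$, keep in the numerator only the $k$th term of $\mathcal S$ and
the indices $j<2^k$. Then $\tau_T\gtrsim a_kG_{2^k}\ge e^{-\beta_T}$.

The function $\log\pi_1$ is $1$-Lipschitz, because $\pi_1$ is a mixture of translates
of $\nu$. Also $C_T\preceq C_{t_0}$. Jensen's inequality therefore gives
\[
\Lambda_T(\theta)\ge-\beta_T+\log\pi_1(\theta)-O(1),
\]
uniformly in $T$ and $\theta$. Hence
$\Reg_T(\theta)\le\beta_T+\Lambda_{t_0}(\theta)-\log\pi_1(\theta)+O(1)$.

In the local level model $t_0=1$ and $L_1=(\pi_1*\phi_1)(y_1)$. The Lipschitz property
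then gives $\Lambda_1(\theta)\le\log\pi_1(\theta)+O(1)$, so the bound is uniform in
$\theta$. \qed

\end{document}
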